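# Clustering Gaussian Mixtures of Arbitrary Geometry: an Optimal Labelling Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article determines the smallest achievable clustering error of an *individual* isotropic Gaussian mixture, in any dimension and with up to polynomially many clusters of unequal weights. We show that (i) no method that ignores the orientation of the centers can asymptotically beat the Bayes error $R^\star$ of an explicit mixture with known but *shrunken* centers, and that (ii) one unsupervised algorithm attains $(1+o(1))R^\star$ once the shrunken centers are well separated.

Exact recovery of $n$ labels is then possible if and only if $nR^\star\to0$. Although $K$-means and its semidefinite relaxation are minimax optimal, they can miss this threshold by an unbounded factor.

## 1 Introduction

**From low to high dimensional clustering.** Consider $n$ points drawn from $K$ isotropic Gaussians in $\mathbb R^p$. When $p$ is small, the centers can be estimated, and clustering is essentially classification with known centers. When $p\gg n$, the estimation error on a center can far exceed the distance between centers, and yet the labels may be recoverable.

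**State of the art.** For $K\ge3$, the sharp theory of this regime is a worst-case theory over all configurations with minimal separation $\Delta$. Chen and Yang [5] located the exact recovery threshold for equal clusters at
$$\Delta^2=4\Big(1+\sqrt{1+\tfrac{Kp}{n\log n}}\Big)\log n. \tag{1}$$
The recent work [19] obtains the minimax error exponent for unequal sizes and growing $K$. It leaves open a finer theory describing the rates over subsets of the separation class.

**What the minimal separation misses.** To tell two clusters apart, one must learn the direction that joins their centers. Any other cluster displaced along that direction carries information about it. The difficulty of a pair therefore depends on the whole configuration.

**Article contributions.** We solve the problem for each configuration separately.

- We define *effective centers* and prove that their Bayes error $R^\star$ is a lower bound, even for a method that knows the weights and all distances between centers (Theorem 1).
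- We give an algorithm that attains $R^\star$ up to a factor $1+o(1)$ (Theorem 2). This identifies the risk itself, where earlier results identify its exponent. There is no condition on $p$ or on the conditioning of the centers.
- We deduce the minimax risk of every well-separated class closed under rigid motions, and a necessary and sufficient condition for exact recovery (Corollaries 1 and 2).
- We show that $K$-means cannot improve on (1) in any geometry (Corollary 3).

**Supplementary material.** All proofs follow the references.

**Notation.** $\mathcal Q$ is the standard Gaussian tail function. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $n$ exceeds an absolute constant. A *contrast* is a vector $\gamma\in\mathbb R^K$ with zero sum. For centers $\nu=(\nu_1,\dots,\nu_K)$, we write $\nu_\gamma=\sum_a\gamma_a\nu_a$.

## 2 Related works

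In moderate dimension, Lloyd's algorithm [12] and spectral clustering [11] reach the error exponent $\Delta^2/8$. In arbitrary dimension, Ndaoud [15] found the sharp exponent and threshold for two symmetric clusters; see also [1]. For general $K$, the semidefinite relaxation (SDP) of $K$-means was analysed up to constants in [9] and sharply in [5, 19]. The threshold (1) is proved in [5] for $K\lesssim\log n/\log\log n$. Exact $K$-means is minimax optimal up to constants for large $K$, where there is evidence of a computational gap [7]. These guarantees depend on the centers only through $\Delta$. A threshold that depends on the full parameter is known for stochastic block models [2].

On the supervised side, Tiomoko, Couillet and Pascal [17] optimize real-valued class labels in a multi-task matched filter. Proposition 1 is a centered form of their computation. The Bayes risk of related multi-task models is studied in [16]. Both works use labelled data, a fixed number of classes, and $p$ proportional to $n$.

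Our algorithm also uses spectral projection [18], sample splitting [14], selection by pairwise tests [3], and refinement of a rough partition [2, 8].

## 3 Effective centers: supervised preliminaries

**Assumption 1 (Distribution of $X$).** The columns of $X=[x_1,\dots,x_n]$ are $x_i=\mu_{z_i}+\xi_i$. The labels $z_i\in[K]$ have law $\pi$, with $K\ge2$, and $\xi_i\sim\mathcal N(0,I_p)$. All these variables are independent.

**Assumption 2 (Growth rate).** $\min_a\pi_a\ge\alpha\ge n^{-1/100}$. The dimension and the centers are arbitrary.

In particular $K\le1/\alpha$. The loss $\ell=\ell(\hat z,z)$ is the number of wrong labels, minimized over renamings of the clusters. For centers $\nu$, let $R(\nu)$ be the Bayes classification error of the known mixture $\sum_a\pi_a\mathcal N(\nu_a,I)$.

With $\bar\mu=\sum_a\pi_a\mu_a$, define the scatter matrix and the *effective centers*
$$B=n\sum_a\pi_a(\mu_a-\bar\mu)(\mu_a-\bar\mu)^{\mathsf T},\qquad \theta_a=B^{1/2}(B+pI)^{-1/2}(\mu_a-\bar\mu).$$
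Our results are stated in terms of
$$R^\star=R(\theta),\qquad s=\min_{a\ne b}\|\theta_a-\theta_b\|.$$
Testing the closest pair, and a union bound for the nearest-center rule, give
$$\alpha\,\mathcal Q(s/2)\le R^\star\le K\mathcal Q(s/2). \tag{2}$$

To interpret $\theta$, suppose the clusters are known and give cluster $a$ a real label $y_a$. The filter $\sum_jy_{z_j}x_j$ has a signal part close to $w(y)=\sum_an\pi_ay_a\mu_a$. Its noise part has squared norm close to $p\sum_an\pi_ay_a^2$.

**Proposition 1 (Optimal labels).** Let $\gamma$ be a contrast. Put
$$v=\mu_\gamma,\qquad h=(B+pI)^{-1}v,\qquad S=\|\theta_\gamma\|,\qquad \varrho=\|\gamma\|/\sqrt{\alpha n}.$$
Then
$$S^2=\langle v,Bh\rangle=\|Bh\|^2+p\langle h,Bh\rangle,\qquad \langle h,Bh\rangle+2p\|h\|^2\le\varrho^2. \tag{3}$$
If $v\neq0$, then
$$S=\max_{y\neq0:\ \sum_a\pi_ay_a=0}\ \frac{\langle v,w(y)\rangle}{\sqrt{\|w(y)\|^2+p\sum_an\pi_ay_a^2}},$$
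and the maximum is attained at $y_a=\langle h,\mu_a-\bar\mu\rangle$.

Take $v=\mu_a-\mu_b$ and force the labels of all other clusters to zero. The squared ratio becomes
$$\frac{\|v\|^4}{\|v\|^2+\frac pn(\pi_a^{-1}+\pi_b^{-1})},$$
which is the signal-to-noise ratio behind (1). The optimal labels generally involve all clusters and do better.

## 4 From supervised to unsupervised learning

### 4.1 A lower bound for every configuration

An estimator may be randomized and tuned to $(\pi,\mu)$. Call it *invariant* if the conditional law of its output is unchanged when all $x_i$ undergo the same orthogonal transformation about $\bar\mu$. Any method that uses only the distances $\|x_i-x_j\|$ is invariant.

**Theorem 1 (Lower bound).** Under Assumptions 1–2, every invariant estimator satisfies
$$\tfrac1n\mathbb E\,\ell\ \ge\ (1-n^{-c})R^\star-n^{-5}.$$
Moreover, along any sequence of models and invariant estimators:

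- if $nR^\star\to\infty$, then $\mathbb P(\ell=0)\to0$;
- if $\liminf nR^\star>0$, then $\limsup\mathbb P(\ell=0)<1$.

**Remark 1 (Arbitrary estimators).** Any estimator becomes invariant if the data are first transformed by a Haar orthogonal matrix about $\bar\mu$. Theorem 1 therefore holds for all estimators on average over the orientation of the centers, and hence for the worst orientation.

### 4.2 An algorithm that attains the bound

The optimal labels depend on unknown quantities. However, all optimal filters lie in the span of the differences of the empirical cluster means. We learn this span from a rough partition and classify held-out points inside it.

A *rough procedure* takes two disjoint index sets $H_1,H_2$ and labels each of them. We use two such procedures.

**Spectral procedure.** Project each set on the top $K$ principal directions of the centered data of the other set. Choose at most $K$ projected points as centers, using the polynomial-time algorithm of [4] with $\lfloor\alpha n/8\rfloor$ outliers. That algorithm covers all but this many points within three times the smallest possible radius. Label every point by its nearest center.

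**Exhaustive procedure.** Let $f,f':H_1\cup H_2\to[K]$. A *conflict* is a pair of points in the same set $H_l$ that $f'$ groups together and $f$ separates. In each set, fix a maximum matching of conflicts by a rule that ignores the data. Keep the larger matching, of size $m=m(f,f')$.

For $a<b$, let $\mathcal M_{ab}$ consist of its pairs $(i,j)$ with $(f_i,f_j)=(a,b)$. Let $\Pi_f$ project on the span of the differences of the $f$-cluster means of the *other* set. Omitting empty groups, define
$$D(f,f')=\sum_{a<b}\frac{\big\|\Pi_f\sum_{(i,j)\in\mathcal M_{ab}}(x_i-x_j)\big\|^2}{2|\mathcal M_{ab}|},\qquad \mathrm{pen}(m)=K^3+\log^2n+m\log\frac{enK}{m}.$$
Output an $f'$ minimizing $\max_fD(f,f')/\mathrm{pen}(m(f,f'))$. The ratio is zero when $m=0$.

> **Algorithm 1.**
>
> 1. Split $[n]$ into halves $H_1,H_2$. Independently, put each index in one of $L=\lceil n^{1/4}\rceil$ folds, uniformly at random.
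> 2. Run the rough procedure on $(H_1,H_2)$. Keep the labels $\tilde z$ on $H_1$ and their frequencies $\hat\pi_a$.
> 3. For each fold $F$:
>    - Run the rough procedure on $(H_1\setminus F,H_2\setminus F)$, obtaining at most $2K$ cells.
>    - Apply Gram–Schmidt to the differences of the cell means, obtaining an orthonormal basis $U$.
>    - Let $\hat\nu_a$ be the coordinatewise median of $\{U^{\mathsf T}x_j:j\in F\cap H_1,\ \tilde z_j=a\}$.
>    - For $i\in F$, output $\hat z_i=\arg\min_a\{\|U^{\mathsf T}x_i-\hat\nu_a\|^2-2\log\hat\pi_a\}$.
>
> If a step is undefined, the output is arbitrary.

**Theorem 2 (Upper bound).** There is an absolute constant $C_0$ with the following property. Under Assumptions 1–2, suppose that either

- $s^2\ge C_0\log(1/\alpha)$ and the exhaustive procedure is used, or
- $s^2\ge C_0/\alpha$ and the spectral procedure is used.

Then Algorithm 1 satisfies
$$\tfrac1n\mathbb E\,\ell\ \le\ \big(1+e^{-cs^2}+n^{-c}\big)R^\star+n^{-5}.$$

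### 4.3 Minimax risks and exact recovery

**Corollary 1 (Minimax risk of any class).** Let $\Theta$ be a set of models with common $(n,p,K,\alpha)$ that satisfy Assumptions 1–2. Suppose $\Theta$ is closed under isometries of $\mathbb R^p$, that $\inf_\Theta s^2\ge C_0\log(1/\alpha)$, and that $\inf_\Theta s\to\infty$. Then
$$\inf_{\hat z}\sup_\Theta\tfrac1n\mathbb E\,\ell=(1+o(1))\sup_\Theta R^\star+O(n^{-5}).$$

The class may consist of the isometric copies of a single configuration.

**Corollary 2 (Exact recovery).** Let $\alpha\ge n^{-c_0}$, where $c_0=\min(1/100,1/C_0)$. Exact recovery with probability tending to one, uniformly over the orientation of the centers, is possible if and only if $nR^\star\to0$. In that case Algorithm 1 with the exhaustive procedure achieves it. If $\alpha=n^{-o(1)}$, the threshold is $s^2=(8+o(1))\log n$.

### 4.4 Complexity of the algorithm

The spectral version needs $K$ and $\alpha$, and runs in polynomial time. It reaches the exact recovery threshold whenever $1/\alpha\le c\log n$. The exhaustive version needs only $K$, and takes exponential time.

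A gap between the two is expected. For a balanced regular simplex with $p\ge n$, the spectral condition reads $\Delta^2\gtrsim\sqrt{pK^2/n}$. Up to logarithmic factors, this is the low-degree barrier proved in [7] for random, nearly equidistant centers.

## 5 Supporting examples

In this section $K$ is fixed, the weights are equal, and $\Delta$ is the minimal separation.

**Corollary 3 ($K$-means does not benefit from geometry).** Suppose that, for some fixed $\delta>0$,
$$\frac{\Delta^4}{\Delta^2+2Kp/n}\le(8-\delta)\log n.$$
Then, for every configuration, the probability that the true partition minimizes the $K$-means objective tends to zero. So does the probability that it solves the SDP relaxation.

**Regular simplex.** All nonzero eigenvalues of $B$ equal $n\Delta^2/(2K)$. Hence $s^2=\Delta^4/(\Delta^2+2Kp/n)$, and $s^2=8\log n$ is exactly (1).

**Equally spaced centers on a line.** Here $B$ has rank one, and
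$$s^2=\frac{\Delta^4}{\Delta^2+\frac{12p}{(K^2-1)n}},\qquad R^\star=2\big(1-\tfrac1K\big)\mathcal Q(s/2).$$
At a given separation, the critical dimension is $K(K^2-1)/6$ times the one given by (1). The factor is $4$ for three clusters and $165$ for ten.

**One remote cluster.** Place three centers at $0,\Delta,\Delta'$ on a line, with $\Delta'\ge2\Delta$ and $\Delta'^2\gg p/n$. The nonzero eigenvalue of $B$ is at least $n\Delta'^2/6\gg p$, so $s\sim\Delta$. The threshold is then $\Delta^2\sim8\log n$ in every dimension, and it is reached in polynomial time. In contrast, $K$-means still needs $\Delta^2\gtrsim\sqrt{p\log n/n}$.

## 6 Conclusion

In a well-separated Gaussian mixture, not knowing the centers costs exactly as much as shrinking them by $B^{1/2}(B+pI)^{-1/2}$. This determines the optimal risk and the exact recovery threshold of each configuration. Our analysis does not give the exact constant when $s$ stays bounded. It also leaves open very small weights and unknown covariances.

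---

# Supplementary material

## A Preliminaries

By translation, assume $\bar\mu=0$. Let $\mathcal V=\mathrm{span}(\mu_1,\dots,\mu_K)$, which is the range of $B$. Let $P$ project on $\mathcal V^\perp$, and let $q=\dim\mathcal V^\perp$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$, uniformly over the models considered. The labels on a set of $N\ge n/3$ indices are *typical* if every cluster $a$ has size in $(1\pm n^{-1/3})N\pi_a$. By Chernoff's bound, this holds w.o.p. for any fixed set.

Besides the Chernoff and Hoeffding bounds, we use the following facts.

- **(F1)** [6] A standard Gaussian $k\times k'$ matrix has norm at most $\sqrt k+\sqrt{k'}+t$. If $k\ge k'$, its least singular value is at least $\sqrt k-\sqrt{k'}-t$. Each bound fails with probability at most $e^{-t^2/2}$.
- **(F2)** [10] A polynomial $Z$ of degree $d$ in Gaussian variables satisfies $\|Z\|_{L^k}\le(k-1)^{d/2}\|Z\|_{L^2}$ for $k\ge2$.
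- **(F3)** [13] The empirical distribution function of $k$ i.i.d. variables is uniformly within $t$ of the true one, except with probability $2e^{-2kt^2}$.
- **(F4)** $\mathbb P(\chi^2_d>t)\le2^{d/2}e^{-t/4}$.

**Proof of Proposition 1.** The identities in (3) follow from $v=Bh+ph$. Write $B=MM^{\mathsf T}$, where $M$ has columns $\sqrt{n\pi_a}\,\mu_a$. Since $v=M(\gamma_a/\sqrt{n\pi_a})_a$ and $h\in\mathcal V$,
$$\varrho^2\ge\langle v,B^+v\rangle=\langle h,Bh\rangle+2p\|h\|^2+p^2\langle h,B^+h\rangle .$$
Finally,
$$\langle v,w(y)\rangle=\langle Bh,w(y)\rangle+p\sum_an\pi_ay_a\langle h,\mu_a\rangle.$$
Cauchy–Schwarz and (3) bound the ratio by $S$, with equality at $y_a=\langle h,\mu_a\rangle$. ∎

Write $r\lesssim_\varepsilon r'$ to mean $r\le(1+C\varepsilon^{1/4})r'+Ce^{-c/\sqrt\varepsilon}$. For $\mathcal C\subseteq[K]$, let $R_{\mathcal C}(\nu)$ be the Bayes error of the classes in $\mathcal C$, with unnormalized weights $\pi_a$.

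**Lemma 1 (Comparison).** Let $0<\varepsilon\le c/K^2$, let $g\sim\mathcal N(0,I_d)$, and let $\mathcal D$ be a Borel set.

1. If $\|u\|^2\le\varepsilon$, then $\mathbb P(g+u\in\mathcal D)\lesssim_\varepsilon\mathbb P(g\in\mathcal D)$.
2. If $d\le2K$ and $1\le\lambda\le1+2\varepsilon$, then $\mathbb P(\lambda g\in\mathcal D)\lesssim_\varepsilon\mathbb P(g\in\mathcal D)$.
3. If $\|\nu_\gamma\|\le(1+\varepsilon)\|\nu'_\gamma\|+\varepsilon\|\gamma\|$ for all contrasts, then $R_{\mathcal C}(\nu')\lesssim_\varepsilon R_{\mathcal C}(\nu)$ for every $\mathcal C$.

*Proof.* For part 1, the density ratio at $g+u$ is $\exp(\langle u,g\rangle+\|u\|^2/2)$. It is at most $e^{2\varepsilon^{1/4}}$, except with probability $e^{-1/(2\sqrt\varepsilon)}$.

For part 2, the density ratio at $x$ is at most $e^{2\varepsilon\|x\|^2}$. By (F4), $\|\lambda g\|^2\le\varepsilon^{-1/2}$ except with probability $e^{-c/\sqrt\varepsilon}$.

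For part 3, put $\lambda=1+2\varepsilon$ and $\nu''_a=(\nu'_a,\sqrt\varepsilon\,e_a)$, where $(e_a)$ is the canonical basis of $\mathbb R^K$. Cauchy–Schwarz gives $\|\nu_\gamma\|\le\lambda\|\nu''_\gamma\|$. Hence some linear contraction $M$ maps each $\nu''_a-\nu''_1$ to $(\nu_a-\nu_1)/\lambda$.

Applying $M$ and adding independent $\mathcal N(0,I-MM^{\mathsf T})$ noise shows that $R_{\mathcal C}(\nu'')\le R_{\mathcal C}(\nu/\lambda)$. Part 1, applied to the error regions of the Bayes rule for $\nu''$, gives $R_{\mathcal C}(\nu')\lesssim_\varepsilon R_{\mathcal C}(\nu'')$. Part 2, applied in the affine span of $\nu$, gives $R_{\mathcal C}(\nu/\lambda)\lesssim_\varepsilon R_{\mathcal C}(\nu)$. ∎

## B Proof of Theorem 1

### B.1 Replacing a center by its optimal filter

For $v\in\mathcal V$ and $h=(B+pI)^{-1}v$, define the random linear map
$$T_iv=v-qh+\sum_{j\ne i}\langle h,\mu_{z_j}\rangle Px_j.$$
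Define $T$ in the same way, with the sum over all $j$. Given typical labels, w.o.p.,
$$\|T_i\mu_\gamma\|\le(1+n^{-1/4})\|\theta_\gamma\|+n^{-1/4}\|\gamma\|\quad\text{for all contrasts }\gamma, \tag{4}$$
and likewise for $T$.

To see this, note that $y=(\langle h,\mu_{z_j}\rangle)_j$ lies in a fixed $K$-dimensional space and satisfies $\|y\|^2\le(1+n^{-1/3})\langle h,Bh\rangle$. Since $Px_j=P\xi_j$, (F1) bounds the norm of the sum by $(\sqrt p+\sqrt K+\log n)\|y\|$. The sum is orthogonal to $Bh$. Also $v-qh=Bh+(p-q)h$, with $(p-q)\|h\|\le\sqrt{Kp}\,\|h\|\le\sqrt K\varrho$. Thus (3) gives
$$\|T_iv\|\le(1+n^{-1/3})S+C(\sqrt K+\log n)\varrho,$$
which implies (4).

Fix $i$ and typical labels $z_{-i}$. Let $\mathsf P_b$ be the law of $X$ when $z_i=b$. Let $\mathsf P_{ab}$ give the other points the same law, and then draw
$$x_i\sim\mathcal N\big(\mu_a+T_i(\mu_b-\mu_a),I_p\big).$$

**Lemma 2 (Rotation lemma).** Suppose $\|\theta_a-\theta_b\|\le n^{1/50}$. Let $\psi$ be measurable with values in $[0,1]$, and suppose $\psi(OX)=\psi(X)$ for all orthogonal $O$. Then
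$$\mathbb E_{\mathsf P_b}\psi\ge(1-n^{-1/4})\,\mathbb E_{\mathsf P_{ab}}\psi-n^{-10}.$$

*Proof.* Use the notation of Proposition 1 with $v=\mu_b-\mu_a$. Let $Y$ be the matrix of the other points and $A$ its mean. Put
$$x=x_i,\qquad x_\perp=Px,\qquad y=A^{\mathsf T}h,\qquad\zeta=PYy,\qquad\phi=\langle h,Yy\rangle.$$
For $t\in[0,1]$, let $f_t$ be the joint density of $(Y,x)$ when $x=m_t+\xi$. Here $m_t=\mu_b+t(\zeta-qh)$, and $\xi$ is standard Gaussian and independent of $Y$. This Gaussian path joins $\mathsf P_b$ to $\mathsf P_{ab}$. Its score is
$$\partial_t\log f_t=\langle\xi,\zeta-qh\rangle.$$
We cancel most of the score by integrating by parts along rotations.

*Step 1: a term orthogonal to $\psi$.* Let $\Omega=hx_\perp^{\mathsf T}-x_\perp h^{\mathsf T}$, and consider the vector field $\Xi(Y,x)=(\Omega Y,\Omega x)$. Since $\Omega$ is skew-symmetric, $\Xi$ is tangent to the orbits of the orthogonal group. Therefore
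$$\mathbb E_t[\psi G]=0,\qquad G=\operatorname{div}\Xi+\Xi\cdot\nabla\log f_t.$$
For smooth $\psi$ with bounded gradient, this is integration by parts. The general case follows by convolving $\psi$ with an isotropic Gaussian, which preserves invariance, and letting its variance tend to zero.

*Step 2: the remainder.* Put $\kappa=\langle h,m_t\rangle=\langle h,\mu_b\rangle-tq\|h\|^2$. We have
$$\Omega x=h\|x_\perp\|^2-x_\perp\langle h,x\rangle,\qquad P\Omega Yy=-\phi\,x_\perp.$$
Since $\operatorname{tr}\Omega=0$, it follows that $\operatorname{div}\Xi=-q\langle h,x\rangle$. Skew-symmetry also gives
$$\begin{aligned}\Xi\cdot\nabla\log f_t&=\langle A,\Omega Y\rangle+\langle m_t,\Omega x\rangle+t\langle\xi,P\Omega Yy\rangle\\&=\langle x_\perp,\zeta\rangle+\kappa\|x_\perp\|^2-t\langle\zeta,x_\perp\rangle\langle h,x\rangle-t\phi\langle\xi,x_\perp\rangle.\end{aligned}$$
Substitute $x_\perp=P\xi+t\zeta$ and $\langle h,x\rangle=\kappa+\langle h,\xi\rangle$. The remainder $Z=G-\partial_t\log f_t$ is then
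$$Z=(\kappa-t\phi)\big(\langle\xi,x_\perp\rangle-q\big)+t\big(\|\zeta\|^2-q\phi\big)-t\langle h,\xi\rangle\langle\zeta,x_\perp\rangle.$$

*Step 3: the remainder is small.* Let $\beta=\|y\|$. By (3), typicality, and the inequality $\alpha n\langle h,\mu_k\rangle^2\le\langle h,Bh\rangle$,
$$\beta\le2\varrho,\qquad\beta\sqrt p\le2S,\qquad\|h\|\sqrt p\le\varrho,\qquad\max_k|\langle h,\mu_k\rangle|\le\frac{\varrho S}{\sqrt p}. \tag{5}$$
Since $p\|h\|^2\le\langle h,v\rangle$, we also get $|\kappa|\le3\varrho S/\sqrt p$. Moreover $\zeta\sim\mathcal N(0,\beta^2P)$ and $\phi\sim\mathcal N(\beta^2,\beta^2\|h\|^2)$. Consequently,
$$\|\kappa-t\phi\|_{L^4}\le\frac{C\varrho S}{\sqrt p},\qquad\|\langle\xi,x_\perp\rangle-q\|_{L^4}\le C\sqrt p,$$
$$\big\|\,\|\zeta\|^2-q\phi\,\big\|_{L^2}\le C\beta^2\sqrt p+p\beta\|h\|\le C\varrho S,$$
$$\|\langle h,\xi\rangle\|_{L^4}\le\frac{C\varrho}{\sqrt p},\qquad\|\langle\zeta,x_\perp\rangle\|_{L^4}\le C(\beta\sqrt p+\beta^2p)\le CS\sqrt p.$$
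Hence $\|Z\|_{L^2}\le C\varrho S\le Cn^{-0.47}$. Since $Z$ has degree at most three, (F2) with $k=60$ gives $\mathbb E_t\big[|Z|\mathbf 1\{|Z|>n^{-1/4}\}\big]\le n^{-10}$. Thus
$$\frac{d}{dt}\mathbb E_t\psi=-\mathbb E_t[\psi Z]\le n^{-1/4}\,\mathbb E_t\psi+n^{-10}.$$
Grönwall's inequality finishes the proof. ∎

### B.2 The error on one point

Join $a$ and $b$ when $\|\theta_a-\theta_b\|\le\log n$, and call the connected components *groups*. Each group has diameter at most $K\log n\le n^{1/50}$. One may classify by selecting the group of the nearest center and then applying that group's Bayes rule. Hence
$$R^\star\le\sum_{\mathcal C}R_{\mathcal C}(\theta)+K\mathcal Q(\tfrac12\log n), \tag{6}$$
where the sum runs over groups.

Let $\check z_i$ be an invariant rule that also sees $z_{-i}$. Fix typical $z_{-i}$ and a root $a$ in each group $\mathcal C$. For each $b\in\mathcal C$, apply Lemma 2 to the conditional probability that $\check z_i\ne b$.

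Under the laws $(\mathsf P_{ab})_{b\in\mathcal C}$, and given the other points, $x_i$ is Gaussian with centers that are a common translate of $(T_i\mu_b)_b$. The weighted error in this group is therefore at least $R_{\mathcal C}(T_i\mu)$. By (4) and Lemma 1 with $\varepsilon=n^{-1/4}$, w.o.p. $R_{\mathcal C}(\theta)\lesssim_\varepsilon R_{\mathcal C}(T_i\mu)$. Summing over groups and using (6),
$$\mathbb P(\check z_i\ne z_i)\ge(1-n^{-c})R^\star-n^{-9}. \tag{7}$$

### B.3 The expected loss

For a permutation $\sigma$, let $\ell_\sigma=\#\{i:\sigma(\hat z_i)\ne z_i\}$. Draw an independent uniform subset $J$ of size $\lceil n^{3/4}\rceil$, and let $\sigma_J$ minimize the number of errors on $J$. Hoeffding's inequality and a union bound over $K!$ permutations give $\ell_{\sigma_J}\le\ell+2n^{3/4}$ w.o.p.

If $\sigma\ne\sigma'$, then $\sigma^{-1}(a)\ne\sigma'^{-1}(a)$ for some $a$. Every point of cluster $a$ is then an error for one of the two, so $\ell_\sigma+\ell_{\sigma'}\ge\alpha n/2$ for typical labels. Hence either $\ell_{\sigma_J}=\ell$ or $\ell_{\sigma_J}\ge\alpha n/4$. In both cases, w.o.p.,
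$$\ell\ge(1-8n^{-1/4}/\alpha)\,\ell_{\sigma_J}.$$
For $i\notin J$, the rule $\sigma_J(\hat z_i)$ does not use $z_i$, so (7) applies to it. Summing over these $i$ proves the first claim.

### B.4 Exact recovery

For $z_i=a$ and $b\ne a$ in the same group, put $v=\mu_b-\mu_a$ and
$$\Lambda_{ib}=\exp\big(\langle T_iv,\xi_i\rangle-\tfrac12\|T_iv\|^2\big)=\frac{d\mathsf P_{ab}}{d\mathsf P_a}.$$
Apply Lemma 2 to the conditional probability that $\hat z$ induces the same partition as $(z_{-i},a)$. Under $z_i=a$, this is exact recovery. Under $z_i=b$, it means that $\hat z$ moves just point $i$ to cluster $a$.

When all clusters have at least three points, the latter events are disjoint for different $(i,a)$, and each implies $\ell>0$. Let $\mathcal T$ be the event that $z$ and all $z_{-i}$ are typical. Multiplying by $\pi_b$, averaging over typical $z_{-i}$, and summing over $i,a,b$, we get
$$\mathbb P(\ell>0)\ge\frac12\,\mathbb E\Big[\mathbf 1_{\{\ell=0\}\cap\mathcal T}\sum_{i,b}\frac{\pi_b}{\pi_{z_i}}\Lambda_{ib}\Big]-n^{-8}. \tag{8}$$

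We now decouple the summands. Fix $z\in\mathcal T$. Let $\bar\xi_a$ be the average noise in cluster $a$, and let $(\bar\xi'_a)$ be an independent copy of these averages. The vectors $\xi'_i=\xi_i-\bar\xi_{z_i}+\bar\xi'_{z_i}$ are i.i.d. standard Gaussian. They are independent of $(\bar\xi_a)$, and hence of $T$.

Put $\Lambda'_{ib}=\exp(\langle Tv,\xi'_i\rangle-\frac12\|Tv\|^2)$ and $\kappa=\langle h,\mu_a\rangle$. Since $Tv=T_iv+\kappa P\xi_i$,
$$\log\frac{\Lambda_{ib}}{\Lambda'_{ib}}=\langle Tv,\bar\xi_a-\bar\xi'_a\rangle-\kappa\|P\xi_i\|^2+\kappa\langle T_iv,P\xi_i\rangle+\tfrac12\kappa^2\|P\xi_i\|^2.$$
The first two terms have means $\kappa q$ and $-\kappa q$. By (5) and $\|v-qh\|\le S+1$, their standard deviations are at most $C\varrho(S+1)$. The last two terms obey the same bound in $L^2$. By (F2), w.o.p. $\Lambda_{ib}\ge\Lambda'_{ib}/2$ for all $i,b$.

Let $W$ count the indices $i$ such that $\pi_b\Lambda'_{ib}\ge\pi_{z_i}$ for some $b\ne z_i$ in the group of $z_i$. This event occurs whenever that group's Bayes rule for the centers $T\mu$ errs on $T\mu_{z_i}+\xi_i'$. Given $(z,T)$, the count $W$ is a sum of independent indicators. By typicality, (4), (6) and Lemma 1, its conditional mean is w.o.p. at least $nR^\star/2-1/n$.

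For every fixed integer $k\ge1$, (8) now yields
$$\mathbb P(\ell>0)\ge\tfrac k4\big(\mathbb P(\ell=0)-\mathbb P(W<k)\big)-o(1).$$
If $nR^\star\to\infty$, then $\mathbb P(W<k)\to0$, so $\limsup\mathbb P(\ell=0)\le4/k$ for every $k$. If $\liminf nR^\star>0$, take $k=1$ and use $\mathbb P(W=0)\le e^{-nR^\star/2}+o(1)$. This rules out $\mathbb P(\ell=0)\to1$ along any subsequence. ∎

## C Proof of Theorem 2

### C.1 Nearly optimal labels suffice

Fix a set $I$ of $N\ge n/3$ indices, with cluster sizes $n_a$. For a contrast $\gamma$, use the notation of Proposition 1 and set
$$y_j=\frac{n\pi_{z_j}}{n_{z_j}}\langle h,\mu_{z_j}\rangle,\qquad j\in I.$$
Then $\sum_jy_j=0$ and $\sum_jy_j\mu_{z_j}=Bh$.

**Lemma 3.** W.o.p., the following holds for all contrasts $\gamma$ and all $\delta\in[0,1]$. Let $u\in\mathbb R^I$ have the same sum as $y$ on each true cluster, with $\|u-y\|\le\delta\|y\|$. Then every orthogonal projector $\Pi$ whose range contains $w=\sum_ju_jx_j$ satisfies
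$$\|\Pi\mu_\gamma\|\ge\sqrt{N/n}\,(1-\delta-n^{-1/3})\|\theta_\gamma\|-C(\delta+n^{-1/3})\frac{\|\gamma\|}{\sqrt\alpha}.$$

*Proof.* Fix typical labels, and let $E$ be the noise matrix on $I$. Then $w=Bh+Eu$. Also $\|y\|^2\le\omega^2\langle h,Bh\rangle$, where $\omega^2=n/(N(1-n^{-1/3}))\in[1,4]$.

Put $\tau=3(\delta+n^{-1/3})\sqrt n$. Apply (F1) on the $K$-dimensional space of cluster-constant vectors to handle $y$, and on all of $\mathbb R^I$ to handle $u-y$. This gives, uniformly,
$$\|(I-P)Eu\|\le\tau\|y\|,\qquad\|PEu\|\le\big((1+\delta)\sqrt p+\tau\big)\|y\|.$$
By (3),
$$\|v\|\sqrt{\langle h,Bh\rangle}\le(\|Bh\|+p\|h\|)\sqrt{\langle h,Bh\rangle}\le2S\varrho.$$
With $t=4\tau\varrho$, it follows that
$$\langle v,w\rangle\ge S(S-t),\qquad\|w\|\le\omega(1+\delta)S+t.$$
If $S>t$, then
$$\|\Pi v\|\ge\frac{\langle v,w\rangle}{\|w\|}\ge\frac{S-2t}{\omega(1+\delta)}.$$
The final bound is trivial if $S\le t$. It implies the claim. ∎

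Let $\Pi_z$ project on the span of the differences of the true empirical cluster means on $I$. Taking $u=y$ shows that, for $s\ge1$, w.o.p.
$$\|\Pi_z(\mu_a-\mu_b)\|\ge s/2\qquad\text{for all }a\ne b. \tag{9}$$

### C.2 The rough procedures

**Lemma 4.** There is an absolute $c_1>0$ such that the following holds for all sufficiently large $C_0$. Let $H_1,H_2$ be fixed disjoint sets of size at least $n/3$. Under its condition in Theorem 2, each rough procedure w.o.p. makes at most $\eta n$ errors on each set, up to a renaming for that set, where
$$\eta=e^{-c_1s^2}+n^{-1/2}.$$

We condition on typical labels, so each cluster has at least $\alpha n/4$ points in each set.

*Proof for the exhaustive procedure.* Call a labelling of one set *$m$-regular* if it is a function of $z$ after deleting at most $2m$ points. There are at most $K^K(enK/2m)^{2m}$ such labellings.

A matching of size $m$ enters $D$ only through its *pattern*: the $2m$ points involved, each with a sign and a pair $(a,b)$. There are at most $(enK^2/2m)^{2m}$ patterns.

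Fix a labelling $f$ of one set and a pattern in the other. Replace $x_i-x_j$ by $\xi_i-\xi_j$ in $D$, and call the result $D_0$. Given the data in the first set, $D_0$ is chi-squared with at most $K^3$ degrees of freedom. By (F4) and a union bound, w.o.p.
$$D_0\le C\,\mathrm{pen}(m)$$
simultaneously for all $m\ge1$, all $m$-regular labellings and all patterns of size $m$.

Take $f'=z$ and any $f$, and put $m=m(f,z)$. Deleting the matched points removes all conflicts, so $f$ is $m$-regular on both sets. Matched points share a true center, so $D(f,z)=D_0\le C\,\mathrm{pen}(m)$.

The output $f'$ does at least as well as $z$. It therefore satisfies $D(z,f')\le C\,\mathrm{pen}(m)$, now with $m=m(z,f')$. On the other hand, (9) and the triangle inequality give
$$\sqrt{D(z,f')}\ge s\sqrt{m/8}-\sqrt{C\,\mathrm{pen}(m)}.$$
Hence $ms^2\le C\,\mathrm{pen}(m)$. Either $m\le K^3+\log^2n$, or $m\le enKe^{-cs^2}$. For large $C_0$, both cases give $2m\le\eta n<\alpha n/4$.

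After deleting the matched points from either set, $z$ is a function of $f'$ and still takes all $K$ values. That function is thus a permutation. ∎

*Proof for the spectral procedure.* Multiply the data matrix of one set by an orthonormal basis of the zero-sum vectors. The result is $Y=A+E$, where $E$ is standard Gaussian and the columns of $A$ lie in $\mathcal V$. Let $\Pi_Y$ project on the range of $Y$, and let $\hat\Pi$ project on its top $K$ left singular directions. We claim that w.o.p.
$$\|(\Pi_Y-\hat\Pi)A\|\le C\sqrt n. \tag{10}$$

If $p\le100n$, the left side is at most $\sigma_{K+1}(Y)+\|E\|\le2\|E\|$, and (F1) applies.

If $p>100n$, let $U_2\Sigma_2V_2^{\mathsf T}$ be the part of the singular value decomposition of $Y$ beyond rank $K$. Its singular values lie between $\sigma_{\min}(PE)$ and $\|E\|$. By (F1), these and all singular values of $E$ lie within $3\sqrt n$ of $\sqrt p$. We have
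$$\Sigma_2U_2^{\mathsf T}A=(\Sigma_2^2-pI)V_2^{\mathsf T}-V_2^{\mathsf T}(E^{\mathsf T}E-pI)-(AV_2)^{\mathsf T}(I-P)E.$$
Here $\|AV_2\|\le2\|E\|$ and $\|(I-P)E\|\le3\sqrt n$. Each term on the right therefore has norm at most $C\sqrt{pn}$. Since $\|\Sigma_2^{-1}\|\le2/\sqrt p$, (10) follows.

Now $\mu_a-\mu_b=Au$ for some $u$ with $\|u\|^2\le8/(\alpha n)$, and the range of $\Pi_Y$ contains that of $\Pi_z$. By (9) and (10),
$$\|\hat\Pi(\mu_a-\mu_b)\|\ge s/2-C/\sqrt\alpha\ge s/4.$$

Put $r=s/100$, and call a point of the other set *good* if $\|\hat\Pi\xi_i\|\le r$. These noise vectors are independent of $\hat\Pi$, and $s^2\ge C_0K$. By (F4) and Chernoff's bound, w.o.p. at most $\eta n<\alpha n/8$ points are not good.

The optimal covering radius is then at most $2r$, so the returned radius is at most $6r$. Each cluster contains a covered good point, so each projected center is within $7r$ of a returned center. Projected centers are at least $25r$ apart, so this correspondence is a bijection. A good point is within $8r$ of its own returned center and at least $17r$ from the others. It is therefore labelled correctly. ∎

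### C.3 The refinement step

Take $C_0$ large enough that $\eta\le2\alpha^{50}$ and $\eta$ is below a sufficiently small absolute constant. Put $\varepsilon=\eta^{1/4}$. Since $K\le1/\alpha\le(2/\eta)^{1/50}$, Lemma 1 applies with this $\varepsilon$.

Fix a fold $F$, and write $\nu_a=U^{\mathsf T}\mu_a$. W.o.p. $|F|\le2n^{3/4}$, so Lemmas 3 and 4 apply outside $F$.

*Step 1: the subspace.* Let $Z$ be the indicator matrix of the $2K$ true cells of $(H_1\setminus F,H_2\setminus F)$. Let $\hat Z$ be that of the matching estimated cells. Put $Z_0=Z(Z^{\mathsf T}Z)^{-1/2}$ and $\hat Z_0=\hat Z(Z^{\mathsf T}Z)^{-1/2}$. Lemma 4 gives $\|\hat Z-Z\|_F^2\le4\eta n$, so $\|\hat Z_0-Z_0\|\le4\sqrt{\eta/\alpha}$.

For the labels $y$ of Lemma 3, set
$$u=\hat Z_0(Z_0^{\mathsf T}\hat Z_0)^{-1}Z_0^{\mathsf T}y.$$
Then $Z^{\mathsf T}u=Z^{\mathsf T}y$, and
$$\|u-y\|=\|(I-Z_0Z_0^{\mathsf T})u\|\le8\sqrt{\eta/\alpha}\,\|y\|.$$
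The vector $u$ has zero sum and is constant on estimated cells. Hence $\sum_ju_jx_j$ lies in the range of $U$. Since $C\sqrt\eta/\alpha\le\varepsilon/2$, Lemma 3 gives, w.o.p.,
$$\|\theta_\gamma\|\le(1+\varepsilon)\|\nu_\gamma\|+\varepsilon\|\gamma\|\quad\text{for all contrasts }\gamma. \tag{11}$$
On this event, $R(\nu)\lesssim_\varepsilon R^\star$ and $\min_{a\ne b}\|\nu_a-\nu_b\|\ge s/2$.

*Step 2: centers and weights.* Rename $\tilde z$ to agree best with $z$; this does not change the loss. Its at most $\eta n$ errors are independent of the folds, so w.o.p. at most $2\eta n/L$ of them lie in $F$. Each true cluster has w.o.p. at least $\alpha n/(3L)$ points in $F\cap H_1$.

Given the folds and the data outside $F$, the vectors $g_i=U^{\mathsf T}\xi_i$, $i\in F$, are i.i.d. standard Gaussian in dimension at most $2K$. By (F3), every empirical distribution function used for a median is w.o.p. within $n^{-1/4}+C\eta/\alpha\le C\sqrt\eta$ of its Gaussian counterpart. Together with typicality and Lemma 4 on $H_1$, this gives
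$$\|\hat\nu_a-\nu_a\|\le\rho,\qquad|\log(\hat\pi_a/\pi_a)|\le\rho,\qquad\text{where }\rho=C\sqrt{K\eta}. \tag{12}$$

*Step 3: classification.* Assume (11) and (12). Suppose $i\in F$ has $z_i=a$ and $\hat z_i=b\ne a$, and that $\|g_i\|\le\varepsilon^{-1/4}$. The decision rule forces both $\hat\nu_a$ and $\hat\nu_b$ to lie within $2\varepsilon^{-1/4}$ of $U^{\mathsf T}x_i$.

Replacing the estimates by their true values thus changes the comparison by at most $C\rho\varepsilon^{-1/4}\le\varepsilon/2$. Hence
$$\langle g_i,\nu_b-\nu_a\rangle\ge t_{ab}-\frac\varepsilon2,\qquad t_{ab}=\tfrac12\|\nu_a-\nu_b\|^2+\log\frac{\pi_a}{\pi_b}.$$
Since $t_{ab}\ge s^2/8-\log(1/\alpha)\ge1$, we get $\langle(1+\varepsilon)g_i,\nu_b-\nu_a\rangle>t_{ab}$.

An error at $i$ therefore implies that either $\|g_i\|>\varepsilon^{-1/4}$, or the Bayes rule for $\nu$ errs on $\nu_{z_i}+(1+\varepsilon)g_i$. Neither event involves $\hat\nu$ or $\hat\pi$.

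Condition on the folds and on the data outside $F$, which determine whether (11) holds. On (11), by (F4) and Lemma 1, the union of the two events has conditional probability $\lesssim_\varepsilon R(\nu)\lesssim_\varepsilon R^\star$. Summing over all points and adding the failure probabilities,
$$\tfrac1n\mathbb E\,\ell\le(1+C\eta^{1/16})R^\star+Ce^{-c\eta^{-1/8}}+n^{-6}.$$

If $e^{-c_1s^2}\le n^{-1/2}$, the middle term is at most $n^{-6}$. Otherwise, by (2) and for large $C_0$, it is at most
$$C\exp(-ce^{c_1s^2/8})\le e^{-2s^2}\le e^{-s^2}R^\star.$$
Finally, $C\eta^{1/16}+e^{-s^2}\le e^{-cs^2}+n^{-c}$. This proves Theorem 2. ∎

## D Proofs of the corollaries

**Corollary 1.** The quantity $R^\star$ is unchanged by isometries. The lower bound follows from Theorem 1 and Remark 1, and the upper bound from Theorem 2. ∎

**Corollary 2.** If $nR^\star\not\to0$, apply Theorem 1 and Remark 1 along a subsequence.

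If $nR^\star\to0$, then (2) gives $\mathcal Q(s/2)\le n^{-0.99}$ for large $n$. Hence $s^2\ge\log n\ge C_0\log(1/\alpha)$. Theorem 2 then gives $\mathbb P(\ell>0)\le\mathbb E\,\ell\to0$. The last statement follows from (2). ∎

**Corollary 3.** Choose two clusters at distance $\Delta$. If the true partition minimizes the $K$-means objective, its restriction to these clusters minimizes the $2$-means objective on their union. That minimizer is almost surely unique, and it defines an invariant estimator.

Condition on the index set of the union. With probability tending to one, its size is $N=(2+o(1))n/K$. The points in it form a balanced two-component mixture whose effective separation $s'$ satisfies
$$s'^2=\frac{\Delta^4}{\Delta^2+4p/N}\le(8-\delta+o(1))\log N.$$
Thus $N\mathcal Q(s'/2)\to\infty$. By Theorem 1, $2$-means recovers these two clusters with probability tending to zero.

Finally, a partition that solves the SDP relaxation also minimizes the $K$-means objective. ∎
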